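\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}\setlength{\parskip}{2ex}

\title{Nash-equilibria of integer programming games\\ beyond fixed matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemmecke, Onn and Weismantel computed generalized Nash-equilibria of integer programming games in polynomial time when the matrices, and hence the number of shared elements, are fixed. We allow matrices of any size, for instance arbitrary totally unimodular ones, provided that all but a fixed number of elements are free of coupling constraints and have costs with polynomially bounded second differences. The underlying integer program is then NP-hard, but an exact equilibrium can still be computed in polynomial time, with demands and capacities in binary. Without our bounds on the costs or on the matrices the problem is PLS-hard, in the latter case already for $73$ elements.
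\end{abstract}

\section{IP games with many elements}

Consider $N$ players who share $n$ elements. The strategies of player $i$ form the set
\[
X_i=\{x\in\Z^n: A^ix=b^i,\ 0\le x\le u^i\},
\]
where all data are integral. A \emph{profile} $x=(x^1,\dots,x^N)$ of strategies puts the load $y(x)=\sum_ix^i$ on the elements, so $0\le y(x)\le U:=\sum_iu^i$. We call the first $k$ elements \emph{critical} and write $z(x)\in\Z^k$ for their load. A profile is \emph{feasible} if it obeys the coupling constraint $Bz(x)\le b^0$, where $B\in\Z^{m\times k}$ is arbitrary. With the game we associate the problem
\begin{equation}\label{IP}
\min\Big\{\Phi(x):=f(z(x))+\sum_{j>k}c_j(y_j(x))+\sum_{i=1}^Nh_i(x^i)\ :\ x\text{ feasible}\Big\}.
\end{equation}
The provider's costs $f$ and $c_j$ are convex, and $f$ need not be separable. The private costs $h_i$ are separable convex. The functions $f$, $c_j$ and the summands of the $h_i$ are given by evaluation oracles. At integer points of their ranges they take integer values of absolute value at most $M$.

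Each player pays his private cost plus the increase that he causes in the provider's costs. A unilateral deviation therefore changes his payment and $\Phi$ by the same amount. Thus a \emph{generalized Nash-equilibrium} is a feasible profile at which no feasible unilateral deviation lowers $\Phi$.

Hemmecke, Onn and Weismantel \cite{HOW} treated the case $k=n$, with separable $f$ and no private costs. They solved Problem (\ref{IP}), and so found an equilibrium, in polynomial time for fixed matrices $A^i=A$ and $B$, and also for a constant number of fixed player types. Their tool, $N$-fold integer programming, is now known to be fixed-parameter tractable and to tolerate differing blocks \cite{HOR,EHK,Theory,CEHRW}. A common matrix $B$ may have large entries, both for linear \cite{CKLPP} and for separable convex objectives \cite{Lig}, and global variables may be added \cite{JOW,KLL}. Applied to Problem (\ref{IP}), these algorithms need a bound on the number of nonlinearly priced elements that a player shares with others. For an unbounded number of elements, polynomial algorithms are known for symmetric network and totally unimodular congestion games \cite{FPT,DFM}, for matroid games \cite{ARV}, and for integer-splittable singleton and polymatroid games with affine costs \cite{HT,Harks}.

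We let $n$ be part of the input and assume neither symmetry nor a matroid structure. Our running time depends instead on the \emph{curvature} of the non-critical elements,
\[
\kappa:=\max\{c_j(t+1)-2c_j(t)+c_j(t-1):\ j>k,\ t\in\Z,\ 0<t<U_j\},
\]
with $\kappa=0$ if the set is empty. For example, $c_j(t)=at^2+a't$ has curvature $2a$, however large $a'$ and $U_j$ are.

Even for $k=0$ and constant $\kappa$, the two obvious approaches fail. First, Problem (\ref{IP}) is NP-hard. Given $N$ triples in $\{1,\dots,n-1\}$, take $A^i=(1,\dots,1,3)$ and $b^i=3$, and let $u^i$ be the incidence vector of the $i$-th triple together with element $n$. Player $i$ uses either his triple or element $n$. For $c_n(t)=t$ and $c_j(t)=\binom t2$, $j<n$, the optimal value is $N$ minus the largest number of disjoint triples.

Second, best responses may converge slowly. Let two players choose $s,t\in\{0,\dots,R\}$, with $\Phi=(s-t)^2-2s-2t$. This is a game on one element with load $s+(R-t)$. Starting from $s=t=0$, the players overtake each other by one unit about $R$ times, which is exponential in the encoding length.

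We shall solve Problem (\ref{IP}) up to an additive error that depends only on $\kappa$, $n$, $k$ and the size of the entries in the Graver bases of the $A^i$. From such a start, few best responses are needed.

\section{Complexity results for costs of bounded curvature}

A sum of vectors is \emph{conformal} if all summands lie in a common orthant. The Graver basis of a matrix consists of the nonzero integer kernel vectors that are not conformal sums of two such vectors. Every integer kernel vector of a matrix with $\nu$ columns is a conformal sum of positive integer multiples of at most $2\nu$ Graver basis elements \cite{Sebo}.

We assume that we are given an integer $g\ge1$ that bounds the absolute values of the entries of the Graver basis elements of each $A^i$. We also assume \emph{one-player oracles}. Given $i$, a box and a separable convex function, such an oracle minimizes the function over the points of $X_i$ in the box, or reports that there are none. Corollary \ref{concrete} removes both assumptions for concrete classes of matrices. Put
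\[
\tau:=(2kg+1)^k,\qquad \rho:=n^2g(\tau kg+1).
\]
We say that a task is done \emph{efficiently} if the time and the number of oracle calls are bounded by a computable function of $k$ and $g$ times a polynomial of fixed degree in the binary encoding length of the data.

We may suppose that no $X_i$ is empty. We interpolate each $c_j$ linearly between integers and continue it linearly outside $[0,U_j]$, as a constant if $U_j=0$. All its second differences at integers then lie in $[0,\kappa]$.

To make every critical load attainable we use a penalty, as in \cite{Lig,JOW}. Let $M':=(1+n+Nn)M$, and add a player $0$ with
\[
X_0=\Z^k\times\{0\}^{n-k},\qquad h_0(x^0)=\Theta\|x^0\|_1,\qquad \Theta:=2M'+4M\rho^2+1.
\]
His Graver basis consists of signed unit vectors. In the lemmas below, profiles and loads include player $0$, and the coupling constraint is ignored. For $z\in\Z^k$, the set $X(z)$ of profiles with critical load $z$ is finite and nonempty. Write $h(x)=\sum_{i=0}^Nh_i(x^i)$ and
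\[
C(x):=h(x)+\sum_{j>k}c_j(y_j(x)).
\]
We cannot hope to minimize $C$ over $X(z)$. We work instead with
\begin{equation}\label{L}
L(z):=\min\Big\{\E\,h(x)+\sum_{j>k}c_j(\E\,y_j(x))\ :\ x\text{ a random element of }X(z)\Big\}.
\end{equation}
Here the critical load is prescribed in every outcome, while the other loads are charged only through their expectations. Note that $L(z)\le C(x)$ for all $x\in X(z)$. We show that $L$ can be evaluated, that a single profile nearly attains it, and that it is convex on residue classes. We use three standard facts.

\emph{Exchanges.} A \emph{move} is a vector that has a Graver basis element of one player in that player's block and is zero elsewhere. The difference $x'-x$ of two profiles is a conformal sum of moves. If $d$ is the sum of some of these moves, then $x+d$ and $x'-d$ are profiles, and
\begin{equation}\label{exchange}
H(x+d)+H(x'-d)\le H(x)+H(x')
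\end{equation}
for every separable convex $H$. Indeed, in each coordinate the two new values lie between the old ones and have the same sum. By induction, $H(x+\sum_sd_s)-H(x)\ge\sum_s(H(x+d_s)-H(x))$ for conformal sums.

\emph{Zero sums.} By the Steinitz lemma \cite{GS}, a family of vectors in $\{-g,\dots,g\}^k$ with sum zero can be ordered so that all partial sums have maximum norm at most $kg$. If there are more than $\tau$ vectors, two partial sums coincide. So the family splits into zero-sum subfamilies of size at most $\tau$; compare \cite{EHK}. It follows that a family with sum $s$ and no nonempty zero-sum subfamily has at most $\tau\|s\|_1$ members. To see this, append $\|s\|_1$ signed unit vectors with sum $-s$, and note that each part of the splitting contains one of them.

\emph{Column generation.} Consider a feasible and bounded linear program in standard form with polynomially many rows and with coefficients of polynomial encoding length. If the constraints of its dual can be separated, the ellipsoid method finds a basic optimal solution and an optimal dual solution in oracle-polynomial time \cite[Chapter 6]{GLS}.

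\begin{lemma}\label{fiber}
Let $z\in\Z^k$.
\begin{itemize}
\item[(a)] An integer-valued separable convex function $H$, given with a bound on its absolute value on $X(z)$, can be minimized over $X(z)$ efficiently.
\item[(b)] The number $L(z)$ can be computed efficiently.
\end{itemize}
\end{lemma}

\boproof (a) We use Graver augmentation as in \cite{HOR,Theory}. Choose any strategies for players $1,\dots,N$, and let player $0$ complete them to some $x\in X(z)$.

Let $d$ be a Graver basis element of the system of equations that defines $X(z)$. Write $d$ as a conformal sum of moves. Their critical loads sum to zero, and no proper nonempty subfamily has this property. So there are at most $\tau$ of them.

For each power of two $\alpha\le\|U\|_\infty$, consider the profiles in which the critical part of $x^i$ is changed by $\alpha s^i$, $i=0,\dots,N$, where the $s^i\in\Z^k$ sum to zero and all partial sums $s^0+\dots+s^i$ have maximum norm at most $\tau g$. The non-critical coordinates are unrestricted. These profiles include $x+\alpha d$, for every $d$ as above, whenever it lies in $X(z)$. The best of them is a shortest path in a layered graph whose nodes are the partial sums. Each arc length takes one call to a one-player oracle. We replace $x$ by the best profile found, and stop when there is no improvement.

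Suppose that $H(x)$ exceeds the minimum by $\delta>0$, and let $\nu=(N+1)n$. Decompose the difference between a minimizer and $x$ conformally into at most $2\nu$ multiples of Graver basis elements. One of these multiples lowers $H$ by at least $\delta/(2\nu)$. By convexity, rounding its multiplier down to a power of two retains at least half of the gain. So each round multiplies $\delta$ by at most $1-1/(4\nu)$, and polynomially many rounds suffice.

(b) Let $T_j=\{-1,\dots,U_j+1\}$. The number $L(z)$ is the minimum of
\[
\sum_{x\in X(z)}\xi_xh(x)+\sum_{j>k}\sum_{t\in T_j}\mu_{jt}c_j(t)
\]
over probability vectors $\xi$ and $\mu_j$ with $\sum_x\xi_xy_j(x)=\sum_t\mu_{jt}t$ for all $j>k$. To separate the dual constraints, one minimizes $h$ plus a linear function over $X(z)$, and each $c_j$ plus a linear function over $T_j$. The first is done by (a) after clearing denominators, and the second by bisection. \eoproof

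The next lemma is the step that deals with an unbounded number of elements. Its proximity argument follows the one for block-structured linear programs in \cite{CEHRW}, with a balancing step as in \cite[Lemma 11]{Lig}. Additive guarantees for smooth strongly convex integer minimization were obtained by other means in \cite{Baes}. Rounding followed by best responses is used for polymatroid games in \cite{Harks}.

\begin{lemma}\label{round}
Given $z\in\Z^k$, one can efficiently find $x\in X(z)$ with $C(x)\le L(z)+\kappa\rho^2$.
\end{lemma}

\boproof In this proof we restrict $X_0$ to a finite box that is large enough to leave $X(z)$ unchanged. Consider the linear program in probability vectors $\lambda_i$ on $X_i$ and $\mu_j$ on $T_j$ that minimizes
\[
\sum_{i=0}^N\sum_{a\in X_i}\lambda_{ia}h_i(a)+\sum_{j>k}\sum_{t\in T_j}\mu_{jt}c_j(t)
\]
subject to
\[
z(\hat x)=z,\qquad y_j(\hat x)=\sum_t\mu_{jt}t\quad(j>k),\qquad\text{where }\hat x^i:=\sum_a\lambda_{ia}a.
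\]
The one-player oracles and bisection separate its dual. Compute a basic optimal solution and optimal multipliers $p_1,\dots,p_n$ of the $n$ displayed equations. As the solution is basic, at most $n$ of the vectors $\lambda_i$ have more than one positive entry. By complementary slackness, $\lambda_i$ is supported on the set $Y_i$ of minimizers of
\[
H_i(a):=h_i(a)+p^\top a
\]
over $X_i$, and $\mu_j$ is supported on the minimizers of $c_j(t)-p_jt$ over $T_j$. Put $H(x)=\sum_iH_i(x^i)$.

\emph{The error of linearization.} Let $\hat y_j=y_j(\hat x)\in[0,U_j]$, and let $e_j(t)$ be $c_j(t)-p_jt$ minus its minimum over $T_j$. This convex function is linear between integers and vanishes on the support of $\mu_j$. It therefore vanishes at $\lfloor\hat y_j\rfloor$ and $\lceil\hat y_j\rceil$. These points are interior to $[-1,U_j+1]$, so $e_j\ge0$ on $\R$.

If $e_j(t_0)=0$ for an integer $t_0$, then $e_j(t_0\pm1)\le\kappa$, and each further increment exceeds the previous one by at most $\kappa$. Hence $e_j(t_0\pm s)\le\kappa s(s+1)/2\le\kappa s^2$ for integers $s\ge0$. This gives $e_j(t)\le\kappa(t-\hat y_j)^2$ for all $t\in\Z$.

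On $X(z)$ we have $C(x)=H(x)+\sum_{j>k}e_j(y_j(x))+\gamma$ for a constant $\gamma$. In the same way, the objective in (\ref{L}) equals $\E H(x)+\sum_{j>k}e_j(\E y_j(x))+\gamma$. So $L(z)\ge\min_{X(z)}H+\gamma$, and every minimizer $x$ of $H$ over $X(z)$ satisfies
\begin{equation}\label{error}
C(x)\le L(z)+\kappa\|x-\hat x\|_1^2.
\end{equation}
Among these minimizers we can efficiently find one that is closest to $\hat x$. To do so, apply Lemma \ref{fiber}(a), after clearing denominators, to $\Omega H(x)+\|x-\hat x\|_1$ with a sufficiently large $\Omega$ of polynomial encoding length. It remains to show that some minimizer has distance at most $\rho$ from $\hat x$.

\emph{Rounding each player.} Among the distributions on $Y_i$ with mean $\hat x^i$, take one that minimizes $\E\|a\|_2^2$. Suppose that two points $a,a'$ of its support differ by more than $g$ in some coordinate. In a conformal decomposition of $a'-a$ into Graver basis elements, at least two terms are nonzero in that coordinate. Let $v$ be one of them, so that $v^\top(a'-a-v)>0$. By (\ref{exchange}), both $a+v$ and $a'-v$ lie in $Y_i$. Moreover,
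\[
\|a+v\|_2^2+\|a'-v\|_2^2=\|a\|_2^2+\|a'\|_2^2-2v^\top(a'-a-v).
\]
Shifting a little mass from $a,a'$ to $a+v,a'-v$ thus contradicts minimality.

So any point $\bar x^i$ of the support satisfies $\|\bar x^i-\hat x^i\|_\infty\le g$. For all but at most $n$ players we can take $\bar x^i=\hat x^i$. The profile $\bar x$ minimizes $H$ over all profiles, and
\[
\|\bar x-\hat x\|_1\le n^2g,\qquad \|z-z(\bar x)\|_1\le nkg.
\]

\emph{Restoring the critical load.} Let $x^*$ be a minimizer of $H$ over $X(z)$ that is closest to $\bar x$ in the $1$-norm. Write $x^*-\bar x$ as a conformal sum of moves. Suppose that a nonempty subfamily has a sum $d$ with $z(d)=0$. Then $x^*-d\in X(z)$ is closer to $\bar x$, and (\ref{exchange}) gives
\[
H(x^*-d)\le H(x^*)+H(\bar x)-H(\bar x+d)\le H(x^*),
\]
a contradiction. Hence there are at most $\tau nkg$ moves, each of $1$-norm at most $ng$. We conclude that $\|x^*-\hat x\|_1\le\tau n^2kg^2+n^2g=\rho$. \eoproof

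Convexity of exact value functions on residue classes is due to Eisenbrand and Rothvoss \cite{ER} for linear objectives and to Ligthart \cite{Lig} for separable convex ones. It was extended to $N$-fold programs in \cite{JOW,KLL}. We carry it over to $L$ with the following two results, in which $k\ge1$.
\begin{itemize}
\item \cite[Observation 5 and Lemma 8]{Lig}: There is a computable positive integer $P_0=P_0(k,g)$ such that every family of vectors in $\{-g,\dots,g\}^k$ with sum in $2P_0\Z^k$ splits into two subfamilies with equal sums.
\item \cite[Lemma 4.2]{JOW}: Let $F:\Z^k\to\R$ satisfy $2F(\frac{v+w}2)\le F(v)+F(w)$ whenever $v+w\in2\Z^k$. Then $F$ agrees on $k\Z^k$ with a convex function on $\R^k$.
\end{itemize}

\begin{lemma}\label{periodic}
Let $k\ge1$ and $P=kP_0$. For each $r\in\Z^k$, the function $L$ agrees on $r+P\Z^k$ with a convex function.
\end{lemma}

\boproof Let $z'-z\in2P_0\Z^k$, and let $x,x'$ be independent random profiles that attain $L(z)$ and $L(z')$. In each outcome, decompose $x'-x$ conformally into moves. By the first result, some of them have a sum $d$ with $z(d)=(z'-z)/2$. Let $x''$ be $x+d$ or $x'-d$, each with probability $1/2$.

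Then $x''$ always lies in $X(\frac{z+z'}2)$, and $2\E x''=\E x+\E x'$. By (\ref{exchange}), $2\E h(x'')\le\E h(x)+\E h(x')$. Since the $c_j$ are convex, we obtain $2L(\frac{z+z'}2)\le L(z)+L(z')$. Now apply the second result to $F(v)=L(r+P_0v)$. \eoproof

Finally, a function $\psi$ on a set of integer points is called \emph{convic} if $\psi(w)\ge\psi(v)$ whenever $w=v+\sum_s\alpha_s(v-v_s)$ with $\alpha_s\ge0$ and $\psi(v_s)\le\psi(v)$. By \cite[Theorem 1]{VGZC}, a convic function on the integer points of a ball of radius $R$ about the origin of $\R^k$ can be minimized with $2^{O(k^2\log(k+1))}\log^{O(1)}(2+R)$ operations and comparisons of its values. We can now prove our main result.

\begin{theorem}\label{main}
There is a computable function $\varphi$ with the following property. Given a game as in Section 1, the bound $g$ and one-player oracles, one can either assert that no feasible profile exists or compute a generalized Nash-equilibrium, in oracle time
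\[
\varphi(k,g)\cdot(\kappa+1)\cdot\ell^{O(1)}.
\]
Here $\ell$ is the binary encoding length of $M$, $B$, $b^0$ and all $A^i,b^i,u^i$. The value of $\Phi$ at this equilibrium exceeds the optimal value $\Phi^*$ of Problem (\ref{IP}) by at most $\kappa\rho^2$.
\end{theorem}

\boproof Let $D=\{z\in\Z^k:\ Bz\le b^0,\ 0\le z_j\le U_j\text{ for }j\le k\}$. We first minimize $f+L$ over $D$. This is trivial if $k=0$. Otherwise, let $V(z)$ be the sum of the violations of the inequalities that define $D$, which is a convex function.

Fix $r\in\{0,\dots,P-1\}^k$ and identify $v\in\Z^k$ with $z=r+Pv$. Put $\psi=f+L$ on $D$. Outside $D$, let $\psi$ be $V$ plus a constant that exceeds all values of $f+L$ on $D$. By Lemma \ref{fiber}(b), values of $\psi$ can be compared efficiently.

The function $\psi$ is convic. Indeed, let $v,w,v_s$ be as in the definition. Then $v$ is a convex combination of $w$ and the $v_s$ in which $w$ has positive weight. If $v\notin D$, then $V(v_s)\le V(v)$ for all $s$, so $V(w)\ge V(v)>0$ and $\psi(w)\ge\psi(v)$. If $v\in D$, then all $v_s$ lie in $D$. In this case $\psi(w)\ge\psi(v)$ holds by construction if $w\notin D$, and by Lemma \ref{periodic} if $w\in D$.

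We minimize $\psi$ over the ball of radius $k(\|U\|_\infty+1)$ for each of the $P^k$ residues. Either $D$ is empty, and no profile is feasible, or we obtain a minimizer $z^*$ of $f+L$ over $D$.

Apply Lemma \ref{round} to $z^*$, and call the result $x$. If $x^0=0$, then $(x^1,\dots,x^N)$ is feasible. Conversely, suppose that Problem (\ref{IP}) is feasible. Extending an optimal solution by the zero strategy of player $0$ shows that $f(z^*)+L(z^*)\le\Phi^*$. As $\kappa\le4M$, we get
\[
f(z^*)+C(x)\le\Phi^*+\kappa\rho^2\le M'+4M\rho^2<\Theta-M'.
\]
This forces $x^0=0$. We have thus efficiently decided feasibility and, in the feasible case, found a feasible profile of the original game with $\Phi(x)\le\Phi^*+\kappa\rho^2$.

The same procedure computes exact best responses. Fix the strategies of all players but $i$. Shift $f$ and $b^0$ to account for their load, and absorb the shifted functions $c_j$ into $h_i$. The result is a one-player game of curvature $0$, which the procedure solves to optimality.

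Starting from $x$, let any player who can improve switch to a best response, and repeat. Each switch preserves feasibility and lowers the integer $\Phi$ by at least one. After at most $\kappa\rho^2$ switches we reach a generalized Nash-equilibrium. \eoproof

\begin{corollary}\label{concrete}
Fix $k$, $d$ and $\Delta$. Suppose that each $A^i$ is totally unimodular, or has at most $d$ rows and entries of absolute value at most $\Delta$. Then feasibility can be decided, and a generalized Nash-equilibrium of a feasible game computed, in time $(\kappa+1)\ell^{O(1)}$.
\end{corollary}

\boproof Graver basis elements of a totally unimodular matrix have entries $0,\pm1$, and separable convex integer minimization over such a matrix takes polynomial time \cite{HS}. For the second kind of matrix one may take $g=(2d\Delta+1)^d$ \cite{EHK}, and separable convex integer minimization is fixed-parameter tractable in $d$ and $\Delta$ \cite{Theory}. \eoproof

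For fixed $A$ we may declare all elements critical. Then $\kappa=0$, Problem (\ref{IP}) is solved exactly, and we recover the complexity theorem of \cite{HOW}, with arbitrary $B$ as in \cite{Lig}. In that special case our algorithm is not faster than the recent ones, and \cite{Lig} needs only a comparison oracle. The gain is that any number of further shared elements may be present.

\section{Hardness results}

The time in Theorem \ref{main} depends on the value of $\kappa$ and not only on its encoding length. The same holds for $g$. For $k=0$ we have $\rho=n^2g$, and the proof gives a bound polynomial in $\kappa$, $g$ and $\ell$. We now show that none of the bounds on $k$, $\kappa$ and $g$ can be dropped, unless every problem in the local search class PLS \cite{JPY} is solvable in polynomial time.

Part (a) below is a variant of the usual reduction for congestion games \cite{FPT,ARV}. Part (b) shows that the matrix $A$ in \cite{HOW} cannot be made part of the input even if its dimensions are fixed. It combines the device of two alternating circuits \cite{Krentel,SY} with a gadget that Chen, Chen and Zhang \cite{CCZ} used to prove NP-hardness of $N$-fold programs with large entries.

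\begin{theorem}\label{hard}
Finding a Nash-equilibrium is PLS-hard for each of the following classes of games without coupling constraints and private costs.
\begin{itemize}
\item[(a)] All $A^i$ are totally unimodular, and every element has cost $\binom t3$ at load $t$.
\item[(b)] All players have the same matrix $A\in\{0,\pm1,-\Delta\}^{41\times73}$, with $\Delta$ given in binary, and three strategies each. The costs are convex and nondecreasing, $k=0$ and $\kappa\le1$.
\end{itemize}
\end{theorem}

\boproof (a) Given a graph with positive integer edge weights $w_e$, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex \cite{SY}. Create elements $(e,0)$ and $(e,1)$ for each edge $e$. Each non-isolated vertex $v$ is a player who sends one unit of flow along one of two parallel paths. The arcs of path $\sigma\in\{0,1\}$ are the elements $(e,\sigma)$ with $v\in e$, and his upper bounds on all other elements are zero. One more player, with the identity matrix, puts load $w_e$ on both $(e,0)$ and $(e,1)$. An uncut edge then costs
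\[
\binom{w_e+2}3+\binom{w_e}3-2\binom{w_e+1}3=w_e
\]
more than a cut edge. So the equilibria are the locally maximal cuts.

(b) We reduce from the PLS-complete problem FLIP \cite{JPY}. Given a circuit that computes $\omega:\{0,1\}^p\to\Z_+$, one has to find a string $v$ such that no change of one bit lowers $\omega$. Let $s(v)$ be a neighbor of $v$ with least value of $\omega$. Build a circuit of binary NAND gates that outputs $\omega(v)$ and $s(v)$ at distinct nodes. Number its nodes $1,\dots,q$ topologically, starting with the $p$ inputs.

Take two copies $\sigma=0,1$ of this circuit. Each node of each copy is a player with a state in $\{0,1,2\}$. He \emph{shows} the bit $0$ in state $2$, and the bit $1$ otherwise. The \emph{correct} state of a gate is the sum of the bits shown by its two predecessors, so a correct gate shows their NAND. The correct state of input $j$ is $2-2\beta$, where $\beta$ is the bit shown at the $j$-th output for $s$ in the other copy.

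Let $r^\sigma_j\in[-2,2]$ be the state of node $j$ in copy $\sigma$ minus its correct state. Let $W_\sigma\le2^q-1$ be the number shown at the outputs for $\omega$ in copy $\sigma$. Define
\[
G_\sigma=\sum_{j>p}5^{q-j}r^\sigma_j,\qquad
Q_\sigma=\sum_{j\ge1}5^{q-j}r^\sigma_j,\qquad
F_\sigma=10^q|G_\sigma|+5^qW_\sigma+|Q_{1-\sigma}|.
\]
A last player, the \emph{switch}, chooses $\sigma$. Suppose for the moment that $\Phi=F_\sigma$, and consider an equilibrium.

We have $\sum_{l>j}2\cdot5^{q-l}<5^{q-j}/2$. Hence correcting the first incorrect gate of a copy lowers $|G|$ for that copy, and correcting its first incorrect node lowers $|Q|$. Also $|Q_0|,|Q_1|<5^q$, so the last two terms of $F_\sigma$ sum to less than $10^q$. Therefore all gates of the chosen copy $\sigma$ are correct. The nodes of copy $1-\sigma$ affect only the last term of $F_\sigma$, so all of them are correct too.

Let $v$ be the input shown in copy $\sigma$. Then $F_\sigma=5^q\omega(v)$ and $F_{1-\sigma}<5^q(\omega(s(v))+1)$. Since the switch cannot improve, $\omega(s(v))\ge\omega(v)$. Thus $v$ solves FLIP.

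It remains to realize $\Phi$. We have $F_\sigma=\sum_E\max\{0,E\}$, where $E$ runs over the five expressions $\pm10^qG_\sigma$, $5^qW_\sigma$ and $\pm Q_{1-\sigma}$. Each expression is a sum of contributions that depend on one player only. Create one element for each of the ten expressions. When the switch chooses $\sigma$, let him subtract from the five expressions of $F_{1-\sigma}$ a number larger than any of their values. Duplicate one of his options, so that every player has three.

Let $S\ge1$ bound the absolute values of all contributions, add $S$ to each, and give the ten elements the cost $\max\{0,t-NS\}$. Now $\Phi=F_\sigma$. With $\Delta=2S$, option $o\in\{1,2,3\}$ of a given player puts some load $a_{oj}\in[0,\Delta]$ on element $j\in\{1,\dots,10\}$. We describe his choice by the $41$ equations
\[
t_1+t_2+t_3=1,\qquad w_{oj}+w'_{oj}-\Delta t_o=0,\qquad x_j-\sum_ow_{oj}=0
\]
in $73$ nonnegative integer variables, with the bounds $t_o\le1$, $x_j\le\Delta$, $w_{oj}\le a_{oj}$ and $w'_{oj}\le\Delta-a_{oj}$. These force $w_{oj}=a_{oj}t_o$. The $63$ auxiliary elements have cost zero. Only the upper bounds depend on the player, and all numbers have polynomial encoding length. \eoproof

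The games in (a) have $g=1$. They can be read with $k=0$ and exponential $\kappa$, or with $k=n$ and $\kappa=0$.

\section{Further classes of games}

We close with three consequences of Theorem \ref{main}. The first contains the algorithm of \cite{HOW} for a constant number of player types. The second concerns Rosenthal's integer flow games \cite{Ros} with affine latencies, on arbitrary networks and with demands in binary. The third needs no bound on the curvature.

\begin{corollary}
Fix $k$, $d$ and $\Delta$.
\begin{itemize}
\item[(a)] Let the coupling constraint be $\sum_iB^ix^i\le b^0$, possibly involving all $n$ elements. If all $A^i$ and $B^i$ have at most $d$ rows and entries of absolute value at most $\Delta$, then the conclusion of Corollary \ref{concrete} holds.
\item[(b)] Let each player route an integer flow, with his own demands and capacities, in a given digraph. Let player $i$ pay $\sum_jx^i_j(a_jy_j+a'_j)$, where $a_j,a'_j\in\Z_+$. If every player has a strategy, a pure Nash-equilibrium can be computed in time polynomial in the binary encoding length and in $\max_{j>k}a_j$.
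\item[(c)] In the setting of Theorem \ref{main}, let the game be feasible and $0<\varepsilon\le1$. A feasible profile at which no player can gain more than $\varepsilon\kappa$ can be computed in oracle time $\varphi(k,g)\,\varepsilon^{-1}\ell^{O(1)}$.
\end{itemize}
\end{corollary}

\boproof (a) Let $S=\Delta\|U\|_1$. Add a critical element of cost zero for each coupling row. Let player $i$ use these elements in the amounts $s^i=B^ix^i+S\mathbf 1$, with bounds $0\le s^i\le2S\mathbf 1$. His matrix now has at most $2d$ rows, and the coupling constraint reads $\sum_is^i\le b^0+NS\mathbf 1$. Apply Corollary \ref{concrete}.

(b) Incidence matrices of digraphs are totally unimodular. Take the usual potential for affine latencies, that is,
\[
c_j(t)=a_j\binom{t+1}2+a'_jt,\qquad f(z)=\sum_{j\le k}c_j(z_j),\qquad h_i(x^i)=\sum_ja_j\binom{x^i_j}2.
\]
Then $\Phi=\sum_j\big(\frac{a_j}2(y_j^2+\sum_i(x^i_j)^2)+a'_jy_j\big)$. This differs from the payment of player $i$ by a quantity that does not depend on $x^i$. As $\kappa\le\max_{j>k}a_j$, Corollary \ref{concrete} applies.

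(c) In the proof of Theorem \ref{main}, the factor $\kappa+1$ arises only from the number of switches. Allow a switch only if it gains more than $\varepsilon\kappa$. Then at most $\rho^2/\varepsilon$ switches occur. \eoproof

\end{document}
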